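# SPECTRAL HEADS COME FROM FIXED SUBSPACES: A MATRIX TALAGRAND INEQUALITY AND A CONVERSE TO THE SUBJECT-VARIATION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weight gradients of neural networks often have a few dominant singular values, called the spectral head. For EEG models, this has been explained by a fixed low-dimensional subspace of subject variation. We study the converse question, with no model for the data or the architecture. Our main result is a matrix form of Talagrand's $L^1$–$L^2$ inequality, in which the influences of coordinates are replaced by the expected matrix absolute values of the gradient. It holds for every Sobolev function of a Gaussian matrix and is sharp up to a universal constant. It implies a Kahn–Kalai–Linial theorem for directions. It also implies that whenever the variance of a loss exceeds the energy of its spectral tail, a direction independent of the weights carries a dimension-free share of the gradient. For the first layer of an arbitrary network we obtain a classification. A loss with a small spectral tail is close to a function of a few fixed input directions plus a function of a few fixed hidden directions.

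## 1 INTRODUCTION

Several recent optimizers treat the leading singular components of a gradient differently from the rest. GaLore projects onto them (Zhao et al., 2024), while Spectra and AGraSS shrink them (Huang et al., 2026; Anonymous, 2027). Each method reuses information about the head after the weights have changed. AGraSS also interprets the head. It shows that, for a ReLU encoder with Gaussian weights, strong subject variation in a $q$-dimensional input subspace produces a head of rank $q$ on that subspace.

Theorems of this kind start from structure in the data and derive a spectrum. An experimenter has to reason in the opposite direction, and a spectrum alone seems to say very little. The gradient could have rank one at every weight while its singular vectors move freely through the whole space. This leads to our question: what does the gradient spectrum force the loss to look like?

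We show that it forces structure that does not depend on the weights. Our contributions are the following.

- We prove a Talagrand inequality for matrix influences (Theorem 1). Unless the variance of a loss is much smaller than its gradient energy, its gradient subspaces at two independent weights overlap. No rank assumption is needed.
- We deduce that a spectral head in any layer produces a fixed influential direction, with optimal dependence on the head rank and the accuracy (Theorem 2).
- We prove a converse to the subject-variation model (Theorem 3). In a first layer, a latent input subspace and a hidden bottleneck are the only two sources of a dominant head, up to a small fraction of the gradient energy.

## 2 GRADIENT SPECTRAL ANALYSIS

We consider three questions: **(i)** when gradient subspaces at independent weights must overlap, **(ii)** whether a spectral head reveals a fixed direction, and **(iii)** whether fixed directions account for the whole loss.

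### 2.1 Head and tail energy

Let $W\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1)$ entries. A *loss* is a nonconstant function $f$ in the Gaussian Sobolev space $H^1$, meaning that $f$ and its weak gradient are square integrable. Write
$$G=\nabla f(W)=\sum_k\sigma_ku_kv_k^\top,\qquad \sigma_1\ge\sigma_2\ge\cdots.$$
The total energy and the tail energy beyond rank $q\ge1$ are
$$\mathcal E=\mathbb E\|G\|_F^2,\qquad \mathcal T_q=\mathbb E\sum_{k>q}\sigma_k^2 .$$
If $f_k$ is the Hermite component of degree $k$, then
$$\operatorname{Var}f=\sum_{k\ge1}\|f_k\|_2^2\ \le\ \sum_{k\ge1}k\|f_k\|_2^2=\mathcal E. \tag{1}$$
Replacing $f(W)$ by $f(W_0+sW)$ covers any initialization scale, as well as Gaussian perturbations of a checkpoint $W_0$. Throughout, $C$ and $c$ denote positive universal constants.

### 2.2 Matrix influences

Let $|G|=(G^\top G)^{1/2}$. Define
$$A=\mathbb E|G^\top|=\mathbb E\sum_k\sigma_ku_ku_k^\top,\qquad B=\mathbb E|G|=\mathbb E\sum_k\sigma_kv_kv_k^\top,$$
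$$\mathcal I=\max(\|A\|_F,\|B\|_F).$$
We call $u^\top Au$ and $v^\top Bv$ the influences of the unit vectors $u$ and $v$. Jensen's inequality gives $\mathcal I^2\le\mathcal E$. If primes refer to an independent copy of $W$, then
$$\|B\|_F^2=\mathbb E\sum_{k,l}\sigma_k\sigma_l'\langle v_k,v_l'\rangle^2,$$
and similarly for $A$. Thus $\mathcal I^2/\mathcal E$ measures how well the gradient subspaces are reproduced across random seeds.

### 2.3 Coordinate influences miss the head

A standard form of Talagrand's inequality (Talagrand, 1994; see Chatterjee, 2014) states that
$$\operatorname{Var}f\le\frac{C\,\mathcal E}{1+\log\big(\mathcal E/\sum_{i,j}(\mathbb E|G_{ij}|)^2\big)}. \tag{2}$$
This detects sparse gradients, but it does not detect low rank. Suppose $G=uv^\top$ with $u,v$ independent and uniform on the unit sphere of $\mathbb R^n$. The sum in Eq. 2 is then of order one in every orthonormal basis of $\mathbb R^{n\times n}$, whereas $\mathcal I^2=1/n$.

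## 3 THEORETICAL EXPLANATION

**Model and assumptions.** We assume only that $f\in H^1$. In particular, $W$ may be any layer of a network and may be shared across positions.

**Theorem 1 (Matrix Talagrand inequality).** *Every loss satisfies*
$$\|f_k\|_2^2\le C^k\,\mathcal I\sqrt{\mathcal E}\qquad(k\ge1). \tag{3}$$
*Consequently,*
$$\operatorname{Var}f\le\frac{C\,\mathcal E}{1+\log(\mathcal E/\mathcal I^2)}. \tag{4}$$

Rearranging Eq. 4 gives $\mathcal I^2/\mathcal E\ge\exp(-C\mathcal E/\operatorname{Var}f)$. This answers question (i) with a bound that does not involve the width or the input dimension. The classical inequality in Eq. 2 is the special case in which all variables are placed on the diagonal of a larger matrix.

The theorem also turns symmetry into concentration. Let $f$ on $\mathbb R^{n\times n}$ be 1-Lipschitz in operator norm and invariant under conjugation by an irreducible subgroup of $O(n)$, such as the signed permutations. Then $A$ and $B$ are scalar matrices of trace at most one, so $\operatorname{Var}f\le C/(1+\log n)$.

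**Corollary 1 (Kahn–Kalai–Linial theorem for directions).** *If $|f|\le1$ and $n=\min(m,d)\ge2$, then*
$$\max(\|A\|_{\rm op},\|B\|_{\rm op})\ge c\,\operatorname{Var}(f)\,\frac{\sqrt{\log n}}{n}.$$

All proofs are in the appendix.

## 4 FROM SPECTRAL HEADS TO FIXED SUBSPACES

### 4.1 Key insight

The usual proof of Eq. 2 compares the $L^1$ and $L^2$ norms of low-degree polynomials. The matrix version of that comparison is false. If $x,y\in\mathbb R^n$ are two columns of $W$, the quadratic field $X=xy^\top/n$ has $\mathbb E\|X\|_F^2=1$. Yet $\mathbb E|X|$ and $\mathbb E|X^\top|$ have Frobenius norm at most $n^{-1/2}$.

The proof must therefore use that $G$ is a gradient, which makes its Hermite tensors symmetric. We freeze all but one argument of such a tensor and then release the arguments one at a time. At each release, either the current singular subspace does not depend on the released argument, or a subspace belonging to that argument can take its place. Symmetry identifies these two cases. Each release costs a constant factor, which gives the $C^k$ in Eq. 3.

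### 4.2 A fixed direction in any layer

Let $\theta=\max(\|\mathbb EGG^\top\|_{\rm op},\|\mathbb EG^\top G\|_{\rm op})$. This is the largest gradient energy carried by one deterministic hidden or input direction.

**Theorem 2 (A head forces a fixed direction).** *If $\varepsilon>0$ and $\operatorname{Var}f\ge\mathcal T_q+\varepsilon\mathcal E$, then*
$$\theta\ge e^{-C/\varepsilon}\,\frac{\mathcal E}{q}.$$

Equivalently, when no fixed direction is influential, the head can be deleted from the Poincaré inequality in Eq. 1 at a cost of $\varepsilon\mathcal E$. The tail need not be small.

### 4.3 Classification in the first layer

A *first-layer loss* is a loss of the form $\sum_t\ell_t(Wx_t)$ with finitely many square-integrable terms, or an $L^2$ limit of such sums. The inputs $x_t$ are arbitrary. The functions $\ell_t$ absorb the labels and all later layers. The task and subject losses in the theory of AGraSS, with their classifiers held fixed, are of this form.

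**Theorem 3 (Only two mechanisms).** *Let $f$ be a first-layer loss, $q\ge1$ and $\varepsilon\in(0,1]$. There are deterministic matrices $P$ and $Q$, each with at most $(2q)^{\exp(C/\varepsilon)}$ orthonormal columns, and polynomials $g$ and $h$ such that*
$$\mathbb E\big(f(W)-g(WQ)-h(P^\top W)\big)^2\le C\varepsilon^{-5}\mathcal T_q+\varepsilon\mathcal E. \tag{5}$$
*If $f$ has a square-integrable Hessian, then also*
$$\mathbb E\|(I-PP^\top)\,G\,(I-QQ^\top)\|_F^2\le C\varepsilon^{-4}\mathcal T_q+\varepsilon\big(\mathcal E+\mathbb E\|\nabla^2f\|_F^2\big). \tag{6}$$

In particular, a tail of relative energy $\varepsilon^6$ gives an error of $C\varepsilon\mathcal E$ in Eq. 5.

The term $g(WQ)$ sees the inputs only through a latent subspace, as in the subject-variation model. The term $h(P^\top W)$ sees the layer only through a few hidden directions, as with a narrow linear readout. The two terms are added, so no further mechanism arises from their interaction. To attribute a head to latent variation in the inputs, the hidden bottleneck is the one alternative that has to be excluded.

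## 5 EXAMPLES

### 5.1 Sharpness

Split the diagonal of a $qN\times qN$ matrix into blocks $J_1,\dots,J_q$ of size $N\ge2$, and let
$$f(W)=q^{-1/2}\sum_{b=1}^q\max_{i\in J_b}W_{ii}.$$
Then $\mathcal E=1$, $\mathcal T_q=0$, $\mathcal I^2=1/N$ and $\theta=1/(qN)$. The variance equals that of the maximum of $N$ standard normals, which is of order $1/\log N$.

Hence Eq. 4 is sharp up to $C$. Taking $N\approx e^{c/\varepsilon}$ shows that Theorem 2 is sharp jointly in $q$ and $\varepsilon$, up to the constant in the exponent. For $q=1$, clipping $\sqrt{\log N}\,(f-\operatorname{median}f)$ to $[-1,1]$ shows that Corollary 1 is sharp.

### 5.2 Ablation of the hypotheses

**The tail coefficient.** For $f=\operatorname{tr}W/\sqrt n$, we have $\operatorname{Var}f=\mathcal E=1$ and $\theta=1/n$. The coefficient of $\mathcal T_q$ in Theorem 2 therefore cannot be lowered below one.

**The two mechanisms.** Both $\|We_1\|^2$ and $\|W^\top e_1\|^2=\sum_t(e_1^\top We_t)^2$ are first-layer losses with rank-one gradients. In high dimension, the first requires the term $g$ in Eq. 5 and the second requires $h$.

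**The first layer.** Write $W=\begin{pmatrix}w&y^\top\\x&Z\end{pmatrix}$ with $Z\in\mathbb R^{n\times n}$, and let $f=x^\top Zy/n$. Then $\mathcal E=3$ and $\mathcal T_3=0$. After revealing $w,x,y$ and the action of $Z$ on $r$ fixed directions on each side, the expected remaining variance is $(1-r/n)^2$. So Theorem 3 fails for general losses.

## 6 RELATED WORKS

**Low-rank gradients.** Ba et al. (2022) derived a rank-one gradient approximation for two-layer networks. For spiked data, Sonthalia et al. (2025) found two dominant components, one associated with the residuals and one with the data spike. AGraSS (Anonymous, 2027) derives a rank-$q$ head from subject variation, and Huang et al. (2026) report empirically that the head subspace changes slowly. The theoretical results among these give sufficient conditions in specified models. Theorems 2 and 3 give necessary conditions without such a model.

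**Influence inequalities.** The classical results are due to Kahn et al. (1988) and Talagrand (1994). Keller et al. (2012) and Cordero-Erausquin & Ledoux (2012) developed Gaussian versions, and Corollary 1 is the matrix counterpart of their $\sqrt{\log n}/n$ bound. Friedgut (1998) and Austin (2016) proved approximation by functions of few coordinates. The vector-valued and quantum extensions of Cordero-Erausquin & Eskenazis (2023) and Rouzé et al. (2024) still attach influences to the factors of a fixed product. De et al. (2022) define directional influences for symmetric convex sets. Ellis et al. (2022) prove a conditional hypercontractive inequality for matrices over finite fields. We know of no earlier variance bound in terms of $\mathbb E|G|$ and $\mathbb E|G^\top|$.

**Methods.** We use the fourth-moment case of the noncommutative Khintchine inequality (Lust-Piquard, 1986), the concavity theorem of Wigner & Yanase (1963), and a multiplier bound of Davies (1988). Factorizations of the form $\alpha Y+Y\beta$ come from the study of Khintchine inequalities (Pisier & Ricard, 2017). Lemma 3 applies the denoising method of Rudin et al. (1992) to the loss itself, with a Bochner argument like that of Ohta & Sturm (2014). Lemma 5 is a monogamy estimate of a kind familiar in quantum information. The extra symmetry of first-layer losses corresponds to the ultrahyperbolic equations of John (1938).

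## 7 CONCLUSION

A gradient cannot move its singular subspaces freely while the loss retains a fixed share of the variance allowed by the Poincaré inequality. The matrix Talagrand inequality quantifies this sharply. In a first layer, a dominant head reduces to a latent input subspace and a hidden bottleneck.

The results concern Gaussian weights around a fixed center and do not cover the law of a training trajectory. Identifying the input subspace with subjects still requires subject labels. We do not claim that the dimension bound in Theorem 3 is optimal.

## A APPENDIX

### A.1 Preliminaries

**Setting and notation.** Let $\mathcal H=\mathbb R^{m\times d}$. For a random or deterministic matrix, write $\|X\|_p=(\mathbb E\operatorname{tr}|X|^p)^{1/p}$. These norms satisfy Hölder's inequality and the usual duality. The nuclear norm is $\|\cdot\|_*$, and $P^\perp=I-P$ for an orthogonal projection $P$.

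Tensors carry the Euclidean norm. The *marginal* of a tensor on a set of indices is $XX^\top$, where $X$ is the flattening with those indices as rows. An operator on some of the indices acts as the identity on the others.

Let $\mathrm{He}_k$ be the Hermite tensor of degree $k$, so that $\|f_k\|_2^2=\|\mathbb E[f\,\mathrm{He}_k(W)]\|^2/k!$. If $W=(Z_1+\dots+Z_k)/\sqrt k$ with independent standard Gaussian $Z_t$, integration by parts gives
$$\mathbb E[Z_1\otimes\dots\otimes Z_k\mid W]=k^{-k/2}\,\mathrm{He}_k(W). \tag{7}$$
The Ornstein–Uhlenbeck semigroup is $U_tf=\sum_ke^{-kt}f_k$. It satisfies $\nabla U_tf=e^{-t}U_t\nabla f$.

We use four published facts.

- **(F1)** For symmetric $K$, the map $\Gamma\mapsto\operatorname{tr}(K\Gamma^{1/2}K\Gamma^{1/2})$ is concave on positive semidefinite matrices (Wigner & Yanase, 1963).
- **(F2)** For positive definite $\alpha,\beta$, we have $\|\alpha X\|_4\le C\|\alpha X+X\beta\|_4$. This is the uniform boundedness of the Schur multipliers $(\lambda_i-\mu_j)/(\lambda_i+\mu_j)$, with $\lambda_i,\mu_j>0$, on the Schatten 4-class (Davies, 1988).
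- **(F3)** $\mathbb E|f-U_tf|\le C\sqrt t\,\mathbb E\|\nabla f\|_F$ (Ledoux, 1994).
- **(F4)** Let $\delta$ be the adjoint of $\nabla$ in Gaussian $L^2$. Vector fields $\Phi,\Psi$ in $H^1$ lie in its domain, and $\mathbb E[\delta\Phi\,\delta\Psi]=\mathbb E\langle\Phi,\Psi\rangle+\mathbb E\operatorname{tr}(D\Phi\,D\Psi)$, where $D$ denotes the Jacobian (Nualart, 2006, Proposition 1.3.1).

**Lemma 1.** *Let $z=(z_s)$ be a standard Gaussian vector.*

*(a) For deterministic matrices $Y_s$,*
$$\Big\|\sum_sz_sY_s\Big\|_4^4\le3\max\Big(\Big\|\sum_sY_sY_s^\top\Big\|_F^2,\ \Big\|\sum_sY_s^\top Y_s\Big\|_F^2\Big).$$

*(b) If $Y_s=\mathbb E[z_sX(z)]$, then $\sum_sY_sY_s^\top\preceq\mathbb EXX^\top$. The linearization $X\mapsto\sum_sz_sY_s$ has norm at most $3^{1/4}$ for both $\|\cdot\|_4$ and $\|\cdot\|_{4/3}$.*

*(c) For a symmetric matrix $X(z)$, we have $\mathbb E[X\otimes zz^\top]=\mathbb EX\otimes I+M$ with $\|M\|_F^2\le2\,\mathbb E\|X\|_F^2$.*

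*Proof.* (a) Wick's formula gives three terms. Two of them are the displayed squares. The third is
$$\sum_{s,t}\operatorname{tr}\big((Y_sY_t^\top)^2\big)\le\sum_{s,t}\|Y_sY_t^\top\|_F^2=\Big\|\sum_sY_s^\top Y_s\Big\|_F^2.$$

(b) The first claim is Bessel's inequality applied to $X^\top u$ for each vector $u$. Together with its transpose, part (a) and Jensen's inequality, it gives the bound for $\|\cdot\|_4$. Linearization is self-adjoint, so the bound for $\|\cdot\|_{4/3}$ follows.

(c) Apply Bessel's inequality to each entry of $X$, using the orthonormal functions $z_sz_t$ for $s<t$ and $(z_s^2-1)/\sqrt2$. □

**Lemma 2.** *If $\Gamma$ is a random positive definite matrix and $N$ is a random symmetric matrix, then*
$$\big\|(\mathbb E\Gamma)^{-1/4}\,\mathbb E[\Gamma^{1/4}N\Gamma^{1/4}]\,(\mathbb E\Gamma)^{-1/4}\big\|_F\le\|N\|_2 .$$
*For deterministic $\Gamma$ and $N$ on a tensor product, the same bound holds with a partial trace in place of $\mathbb E$.*

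*Proof.* Pair the matrix on the left with a symmetric $K_0$ satisfying $\|K_0\|_F=1$. Put $K=(\mathbb E\Gamma)^{-1/4}K_0(\mathbb E\Gamma)^{-1/4}$. By Cauchy–Schwarz, the pairing is at most
$$\|N\|_2\,\big(\mathbb E\operatorname{tr}(K\Gamma^{1/2}K\Gamma^{1/2})\big)^{1/2}.$$
By (F1), the expectation is at most $\operatorname{tr}K_0^2=1$.

For a partial trace $\Gamma_1=\operatorname{tr}_2\Gamma$, use $K\otimes I$ and average $\Gamma$ over conjugation by $I\otimes O$, with $O$ Haar distributed in $O(n)$. Conjugation leaves the functional in (F1) unchanged. The average is $\Gamma_1\otimes I/n$, where the functional equals $\operatorname{tr}(K\Gamma_1^{1/2}K\Gamma_1^{1/2})=1$. □

### A.2 Proof of the Matrix Talagrand Inequality

We first bound a symmetric tensor by a weighted norm in which the weight is deterministic. We then compare that norm with the influences.

For a random $m\times d$ matrix $X$, define
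$$\Lambda_L(X)=\sup_\alpha\|\alpha X\|_{4/3},\qquad\Lambda(X)=\max\big(\Lambda_L(X),\Lambda_L(X^\top)\big),$$
where $\alpha$ ranges over deterministic positive definite matrices with $\|\alpha\|_4\le1$. For symmetric $T\in\mathcal H^{\otimes k}$, let $\Lambda_L(T)$ and $\Lambda(T)$ be these quantities for $X=T(\cdot,Z_2,\dots,Z_k)$.

**Proposition 1.** *Every symmetric $T\in\mathcal H^{\otimes k}$ satisfies $\|T\|\le C^{k-1}\Lambda(T)$.*

*Proof.* For $k=1$, let $\alpha$ tend to $|T^\top|^{1/2}/\|T\|^{1/2}$. Then $\|\alpha T\|_{4/3}$ tends to $\|T\|$.

For $k\ge2$, let $T_z$ be $T$ with its second argument set to a standard Gaussian $z\in\mathcal H$. Since $\mathbb E\|T_z\|^2=\|T\|^2$, the induction follows from
$$\big(\mathbb E_z\Lambda_L(T_z)^2\big)^{1/2}\le C\Lambda(T) \tag{8}$$
and its transposed version.

*Dual formulation.* Put $\omega=(Z_3,\dots,Z_k)$. It suffices to bound $\mathbb E[\kappa(z)\Lambda_L(T_z)]$ for every $\kappa>0$ with $\mathbb E\kappa^2=1$. For each $z$, choose measurably a weight attaining at least half of $\Lambda_L(T_z)$, together with a dual element for the norm $\|\cdot\|_{4/3}$. Multiply both by $\sqrt{\kappa(z)}$.

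This reduces Eq. 8 to bounding $\mathbb E\langle T(\cdot,z,\omega),\alpha(z)R(z,\omega)\rangle$, where $\alpha(z)$ is positive definite and $\|\alpha\|_4,\|R\|_4\le1$. This quantity equals $\mathbb E\langle T(\cdot,\cdot,\omega),\Phi(\omega)\rangle$, where
$$\Phi_{ijab}(\omega)=\mathbb E_z\big[(\alpha R)_{ij}\,z_{ab}\big].$$

For a four-index tensor $Y(\omega)$, let $\|Y\|_{(x)}$ be the norm $\|\cdot\|_4$ of the flattening that separates the index $x$ from the other three. For a fresh Gaussian $Z\in\mathcal H$, Lemma 1(a) gives
$$\|Y(\cdot,Z)\|_4\le3^{1/4}\max(\|Y\|_{(i)},\|Y\|_{(j)}),\qquad\|Y(Z,\cdot)\|_4\le3^{1/4}\max(\|Y\|_{(a)},\|Y\|_{(b)}). \tag{9}$$

*Splitting $\Phi$.* Let $V=\mathbb E\alpha^2$. Take the absolute value of the remainder in Lemma 1(c) and add a small multiple of the identity. This gives a deterministic positive definite $M$ on the indices $(i,a,b)$ such that
$$\mathbb E[\alpha^2\otimes zz^\top]\preceq\Sigma:=V\otimes I+M,\qquad\|M\|_F^2\le3.$$
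View $\Phi$ as a matrix with rows $(i,a,b)$ and columns $j$. By Cauchy–Schwarz, $\Phi^\top\Sigma^{-1}\Phi\preceq\mathbb E_zR^\top R$. Hence $\|\Sigma^{-1/2}\Phi\|_{(j)}\le1$.

Write $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_1=(V\otimes I)\Sigma^{-1}\Phi,\qquad\Phi_2=M\Sigma^{-1}\Phi.$$
Both $(V\otimes I)^{1/2}\Sigma^{-1/2}$ and $M^{1/2}\Sigma^{-1/2}$ are contractions, so
$$\|V^{-1/2}\Phi_1\|_{(j)}\le1,\qquad\|M^{-1/2}\Phi_2\|_{(j)}\le1. \tag{10}$$

*Weights on single indices.* For $x\in\{i,a,b\}$, let $\Gamma_x$ be the partial trace of $M^2$ onto $x$. Its trace is at most 3. For each $\omega$, apply Lemma 2 with $\Gamma=M^2$ and with $N$ the $(i,a,b)$-marginal of $M^{-1/2}\Phi_2$. Squaring and averaging over $\omega$ gives
$$\|\Gamma_x^{-1/4}\Phi_2\|_{(x)}\le1,\qquad x\in\{i,a,b\}. \tag{11}$$
By Lemma 1(b), the $i$-marginal of $\Phi$ is at most $\mathbb E_z[\alpha RR^\top\alpha]$. Put $\Gamma_0=\mathbb E\alpha^4$. Lemma 2 with $\Gamma=\alpha^4$ and $N=RR^\top$ gives
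$$\|\Gamma_0^{-1/4}\Phi\|_{(i)}\le1. \tag{12}$$

*The term $\Phi_1$.* Let $w=(\Gamma_0+\Gamma_i)^{1/4}$, so that $\|w\|_4^4\le4$. We have $V^2\preceq\Gamma_0$, and the square root is operator monotone. Therefore $w^2$ dominates each of $V$, $\Gamma_0^{1/2}$ and $\Gamma_i^{1/2}$.

Set $Y_1=w^{-1}\Phi_1=w^{-1}(\Phi-\Phi_2)$. Eq. 10 gives $\|Y_1\|_{(j)}\le1$, and Eqs. 11–12 give $\|Y_1\|_{(i)}\le2$. By Hölder's inequality and Eq. 9,
$$\mathbb E\langle T(\cdot,\cdot,\omega),\Phi_1\rangle=\mathbb E\langle w\,T(\cdot,Z,\omega),Y_1(\cdot,Z)\rangle\le C\Lambda(T).$$

*The term $\Phi_2$.* The weights $w_a=\Gamma_a^{1/4}$ and $w_b=\Gamma_b^{1/4}$ act on different indices and therefore commute. Set $Y_2=(w_a+w_b)^{-1}\Phi_2$.

In the flattening with rows $a$, the weight $w_a$ acts on the left and $w_b$ acts on the right. Applying (F2) to $X=w_a^{-1}Y_2$ and using Eq. 11 gives
$$\|Y_2\|_{(a)}\le C\|w_a^{-1}\Phi_2\|_{(a)}\le C.$$
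In the same way, $\|Y_2\|_{(b)}\le C$. Since $T$ is symmetric, $T(Z,\cdot,\omega)=T(\cdot,Z,\omega)$. Thus Eq. 9 gives
$$\mathbb E\langle T(\cdot,\cdot,\omega),\Phi_2\rangle=\mathbb E\big\langle w_aT(Z,\cdot,\omega)+T(Z,\cdot,\omega)w_b,\ Y_2(Z,\cdot)\big\rangle\le C\Lambda(T).$$
This proves Eq. 8. □

*Proof of Theorem 1.* Write $W=(Z_1+\dots+Z_k)/\sqrt k$ and $T=\mathbb E[f(W)\,Z_1\otimes\dots\otimes Z_k]$. By Eq. 7, $T$ is symmetric and
$$\|f_k\|_2^2=\frac{k^k}{k!}\|T\|^2\le e^k\|T\|^2.$$
The matrix $T(\cdot,Z_2,\dots,Z_k)$ is obtained from $\mathbb E_{Z_1}[f(W)Z_1]=k^{-1/2}\mathbb E_{Z_1}G$ by linearizing in each of $Z_2,\dots,Z_k$. These operations commute with deterministic weights. Lemma 1(b) therefore gives $\Lambda(T)\le3^{k/4}\Lambda(G)$.

By polar decomposition and Hölder's inequality, every admissible $\alpha$ satisfies
$$\|\alpha G\|_{4/3}^2\le\big\|\alpha|G^\top|^{1/2}\big\|_2^2\,\big\||G^\top|^{1/2}\big\|_4^2=\operatorname{tr}(\alpha^2A)\sqrt{\mathcal E}\le\|A\|_F\sqrt{\mathcal E}.$$
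The transposed bound involves $B$, so $\Lambda(G)^2\le\mathcal I\sqrt{\mathcal E}$. Proposition 1 now gives Eq. 3.

Let $x=\mathcal I/\sqrt{\mathcal E}\le1$. For every integer $K\ge0$, Eqs. 1 and 3 give
$$\operatorname{Var}f/\mathcal E\le(2C)^Kx+\frac1{K+1}.$$
Choose $K=\lfloor\log(1/x)/(2\log2C)\rfloor$. The first term is then at most $\sqrt x$, and Eq. 4 follows. □

*Proof of Corollary 1.* Let $\tau=\max(\|A\|_{\rm op},\|B\|_{\rm op})$. Then $\|G\|_1=\operatorname{tr}A=\operatorname{tr}B\le n\tau$.

Put $h=U_1f$, so that $\mathcal E(h)\le1$. For $\beta\succeq0$ with $\|\beta\|_F=1$, Jensen's and Hölder's inequalities give
$$\mathbb E\operatorname{tr}\big(\beta|\nabla h^\top|\big)\le\|\beta\nabla h\|_1\le\|\beta G\|_1\le\big(\operatorname{tr}(\beta^2A)\operatorname{tr}A\big)^{1/2}\le\tau\sqrt n.$$
With the transposed bound, this shows $\mathcal I(h)\le\tau\sqrt n$. Applying Eq. 3 to $h$ gives $\|f_k\|_2^2\le C^k\tau\sqrt n$.

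For the high degrees, $|f|\le1$ and (F3) give
$$(1-e^{-1})\sum_{k>K}\|f_k\|_2^2\le\mathbb E[f\,(f-U_{1/K}f)]\le Cn\tau/\sqrt K.$$
Hence $\operatorname{Var}f\le\tau\,(C^K\sqrt n+Cn/\sqrt K)$. Take $K=\lceil c\log n\rceil$ with $c$ small. □

### A.3 Proof of the Fixed-Direction Theorem

Truncating the spectrum of $G$ does not in general produce a gradient, so Theorem 1 cannot be applied to the head directly. The next lemma replaces the truncated field by a gradient without amplifying the error.

**Lemma 3.** *Let $\psi\ge0$ be a smooth even function on $\mathcal H$ with bounded Hessian satisfying $\nabla^2\psi\succeq\eta I$ for some $\eta>0$. For each $f\in H^1$ there is $\tilde f\in H^1$ with $\mathcal E(\tilde f)\le\mathcal E(f)$ such that every square-integrable field $H$ satisfies*
$$\|f-\tilde f\|_2^2+2\,\mathbb E\psi(\nabla\tilde f)\le\|\nabla f-H\|_2^2+2\,\mathbb E\psi(H).$$

*Proof.* Let $\tilde f$ minimize the left side, which is a strongly convex continuous functional on $H^1$. Put $X=\nabla\tilde f$ and $\Phi=\nabla\psi(X)$. The Euler–Lagrange equation is $f-\tilde f=\delta\Phi$.

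We first show that $X\in H^1$. The competitor $e^tU_t\tilde f$ has gradient $U_tX$. Apply Jensen's inequality to the convex function $\psi-\frac\eta2\|\cdot\|_F^2$, and then use minimality:
$$\eta\big(\|X\|_2^2-\|U_tX\|_2^2\big)\le2\,\mathbb E\psi(X)-2\,\mathbb E\psi(U_tX)\le\|f-e^tU_t\tilde f\|_2^2-\|f-\tilde f\|_2^2.$$
Since $f,\tilde f\in H^1$, their Hermite expansions show that the right side is $O(t)$. Dividing by $t$ and applying Fatou's lemma gives $\sum_kk\|X_k\|_2^2<\infty$. Thus $X$ and $\Phi$ belong to $H^1$.

We have $D\Phi=JS$, where $J=\nabla^2\psi(X)\succeq0$ and $S=\nabla^2\tilde f$ is symmetric. Both $\operatorname{tr}(JSJS)$ and $\operatorname{tr}(JS^2)$ are nonnegative. Also $\langle\Phi,X\rangle\ge0$, because $\psi$ is even and convex. Therefore (F4) gives
$$\|\Phi\|_2\le\|f-\tilde f\|_2,\qquad\mathbb E\langle\nabla f-X,X\rangle=\mathbb E[\delta\Phi\,\delta X]\ge0.$$
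The second inequality implies $\mathcal E(\tilde f)\le\mathcal E(f)$. The first, together with the convexity of $\psi$, gives
$$\begin{aligned}\|f-\tilde f\|_2^2&=\mathbb E\langle\Phi,\nabla f-H\rangle+\mathbb E\langle\Phi,H-X\rangle\\&\le\tfrac12\|f-\tilde f\|_2^2+\tfrac12\|\nabla f-H\|_2^2+\mathbb E\psi(H)-\mathbb E\psi(X).\end{aligned}$$
Rearranging proves the lemma. □

*Proof of Theorem 2.* Normalize $\mathcal E=1$. By Eq. 1, $\varepsilon\le1$. Let $H$ be the rank-$q$ truncation of $G$, so that $\|H\|_1\le\sqrt q$. Put $\mu=\varepsilon/32$ and
$$\psi(X)=\mu q^{-1/2}\,\mathbb E_Z\|X+\eta Z\|_*+\eta\|X\|_F^2,$$
with $\eta$ so small that $\mathbb E\psi(H)\le2\mu$. Gaussian smoothing of a Lipschitz function has bounded Hessian, so Lemma 3 applies. Since $\psi(X)\ge\mu q^{-1/2}\|X\|_*$, it yields
$$\|f-\tilde f\|_2^2\le\mathcal T_q+\varepsilon/8,\qquad\|\nabla\tilde f\|_1\le\sqrt q/\mu,\qquad\mathcal E(\tilde f)\le1.$$

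For $\lambda>0$, let $P$ and $Q$ be the spectral projections of $\mathbb E\nabla\tilde f\,\nabla\tilde f^\top$ and $\mathbb E\nabla\tilde f^\top\nabla\tilde f$ onto eigenvalues above $\lambda$. Their ranks are at most $1/\lambda$. Let $F$ and $\tilde F$ be the conditional expectations of $f$ and $\tilde f$ given $P^\perp WQ^\perp$. The Poincaré inequality in the remaining coordinates gives
$$\|f-F\|_2^2\le\|PG\|_2^2+\|GQ\|_2^2\le2\theta/\lambda.$$

The gradient of $\tilde F$ is a conditional expectation of $P^\perp\nabla\tilde f\,Q^\perp$. By Jensen's inequality, both influence matrices of $\tilde F$ have operator norm at most $\sqrt\lambda$ and trace at most $\sqrt q/\mu$. Hence $\mathcal I(\tilde F)^2\le\sqrt{\lambda q}/\mu$.

Take $K=\lceil4/\varepsilon\rceil$ and $\lambda=e^{-C'/\varepsilon}/q$, with $C'$ a large universal constant. By Eq. 3, the part of $\tilde F$ in degrees $1,\dots,K$ has norm at most $\varepsilon/16$. By Eq. 1, the part of $F$ in degrees above $K$ has squared norm at most $\varepsilon/4$. Therefore
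$$\operatorname{Var}f\le\frac{2\theta}\lambda+\frac\varepsilon4+\Big(\|f-\tilde f\|_2+\frac\varepsilon{16}\Big)^2\le\frac{2\theta}\lambda+\mathcal T_q+\frac{3\varepsilon}5.$$
The hypothesis now forces $\theta\ge\varepsilon\lambda/5\ge e^{-C/\varepsilon}/q$. □

### A.4 Proof of the First-Layer Classification

We first obtain the required structure after contracting all but four indices of a Hermite tensor with random vectors. We then release these vectors one at a time.

**Setting and notation.** For a tensor $S$ with a distinguished row index $i$ and column index $j$, let
$$d_r(S)=\min\|P_i^\perp Q_j^\perp S\|,$$
where the minimum is over orthogonal projections of rank at most $r$. Equivalently, $d_r(S)$ is the distance from $S$ to the set of sums $Y+Y'$ in which the $i$-flattening of $Y$ and the $j$-flattening of $Y'$ have rank at most $r$. Hence $d_r$ is 1-Lipschitz, and it does not increase when a contraction is applied to $i$ or $j$.

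**Lemma 4.** *Let $z$ be a standard Gaussian vector, let $Y(z)$ be a matrix of rank at most $r$, and put $\hat Y=\mathbb E[Y\otimes z]$. For $\eta\in(0,1)$ there is a tensor $Y'$ with*
$$\|Y'\|\le\|Y\|_2,\qquad\|\hat Y-Y'\|\le2\eta\|Y\|_2,\qquad d_{2r/\eta^4}(Y')=0.$$
*In particular, contracting the last index of $Y'$ with any vector gives a matrix of rank at most $4r/\eta^4$.*

*Proof.* Let $P(z)$ project onto the column space of $Y(z)$. By Lemma 1(c),
$$K:=\mathbb E[P\otimes zz^\top]=\bar P\otimes I+M,\qquad\operatorname{tr}\bar P\le r,\qquad\|M\|_F^2\le2r. \tag{13}$$
Let $V_1$ and $V_2$ be the eigenspaces of $\bar P$ and $|M|$ for eigenvalues above $\eta^2$. Both have dimension at most $2r/\eta^4$. Let $\Pi$ project onto the orthogonal complement of $(V_1\otimes\mathbb R^{\dim z})+V_2$. Then $\|\Pi K\Pi\|_{\rm op}\le2\eta^2$.

View $\hat Y$ as a matrix with columns $j$. Since $Y=PY$, Cauchy–Schwarz applied to each column gives $\|\Pi\hat Y\|^2\le2\eta^2\|Y\|_2^2$.

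Take $Y'=(I-\Pi)\hat Y$. It is the sum of a tensor whose index $i$ lies in $V_1$ and a tensor whose $j$-flattening has rank at most $\dim V_2$. Finally, $\|Y'\|\le\|\hat Y\|\le\|Y\|_2$ by Bessel's inequality. □

**Lemma 5.** *Let $K$ be as in Eq. 13, for any projections $P(z)$ of rank at most $r$, where $r\ge1$. Let $Y$ be a tensor with $\|Y\|\le1$ whose marginal on $i$ is at most $\vartheta I$, where $0<\vartheta\le1$. For any $N$ further indices $a_1,\dots,a_N$ of dimension $\dim z$,*
$$\frac1N\sum_{t=1}^N\langle Y,K_{ia_t}Y\rangle\le\frac{\|Y\|^2}N+6r\vartheta^{1/6}.$$

*Proof.* The term $\bar P$ contributes at most $r\vartheta$. Both $K$ and $\bar P\otimes I$ lie between $0$ and $I$, so $\|M\|_{\rm op}\le1$.

Let $\rho$ be the partial trace of $M^2$ onto $i$. Let $E$ be its spectral projection onto eigenvalues above $\lambda=\vartheta^{2/3}$. The rank of $E$ is at most $2r/\lambda$, so $\|EY\|^2\le2r\vartheta^{1/3}$. Replacing $M_{ia_t}$ by $M_t=E^\perp M_{ia_t}E^\perp$ therefore changes each term by at most $2\sqrt{2r}\,\vartheta^{1/6}$.

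The partial trace $\tilde\rho$ of $(E^\perp ME^\perp)^2$ onto $i$ satisfies $\tilde\rho\preceq E^\perp\rho E^\perp$. For $s\ne t$, computing the Frobenius norm on the indices $(i,a_s,a_t)$ gives
$$\|M_sM_t\|_{\rm op}^2\le\operatorname{tr}\tilde\rho^2\le2r\lambda.$$
Consequently
$$\big\||M_s|^{1/2}|M_t|^{1/2}\big\|_{\rm op}\le\|M_sM_t\|_{\rm op}^{1/2}\le(2r\lambda)^{1/4}.$$
The operator $\sum_t|M_t|$ has the same norm as the block Gram matrix $[\,|M_s|^{1/2}|M_t|^{1/2}\,]_{s,t}$. That norm is at most $1+N(2r\lambda)^{1/4}$. Dividing by $N$ and adding the errors proves the lemma. □

**Lemma 6.** *Let $S$ be symmetric in the row indices $i,a_1,\dots,a_N$, where $N\ge2$, and let $j$ be a column index. Let $S(z)$ be the contraction of $a_1$ with a standard Gaussian vector. For $r\ge1$, $\eta\in(0,1)$ and $r'=(16r/\eta)^{12}$,*
$$d_{r'}(S)^2\le c_N\big(\mathbb E\,d_r(S(z))^2+\eta\|S\|^2\big),\qquad c_N=\Big(1-\frac1N-\frac1{N+1}\Big)^{-1}.$$
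*The same holds with rows and columns exchanged.*

*Proof.* Normalize $\|S\|=1$ and put $\vartheta=(\eta/(16r))^6$. Let $P_0$ be the spectral projection of the $i$-marginal onto eigenvalues above $\vartheta$. Let $Q_0$ be that of the $j$-marginal onto eigenvalues above $\vartheta^2$. Their ranks are at most $\vartheta^{-1}$ and $\vartheta^{-2}=r'$. Define
$$S'=(Q_0^\perp)_jS,\qquad S^\circ=(P_0^\perp)_iS',\qquad s=\|S^\circ\|^2\ge d_{r'}(S)^2.$$

Choose measurable projections $P(z),Q(z)$ attaining $d_r(S^\circ(z))$, which is at most $d_r(S(z))$. Put $K=\mathbb E[P\otimes zz^\top]$ and $L=\mathbb E[Q\otimes zz^\top]$. Since $I\preceq P_i^\perp Q_j^\perp+P_i+Q_j$,
$$s\le\mathbb E\,d_r(S(z))^2+\langle S^\circ,K_{ia_1}S^\circ\rangle+\langle S^\circ,L_{ja_1}S^\circ\rangle. \tag{14}$$
The tensor $S^\circ$ is symmetric in $a_1,\dots,a_N$, and its marginals on $i$ and on $j$ are at most $\vartheta I$. By Lemma 5, the middle term is at most $s/N+6r\vartheta^{1/6}$.

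For the last term, we use $i$ as an additional partner of $j$. The projection $(P_0)_i$ commutes with $L_{ja_1}\succeq0$, and $S'$ is symmetric in $i$ and $a_1$. Hence
$$\langle S^\circ,L_{ja_1}S^\circ\rangle\le\langle S',L_{ja_1}S'\rangle=\langle S',L_{ji}S'\rangle.$$

Let $S''=S'-S^\circ$. Its index $i$ lies in a space of dimension at most $\vartheta^{-1}$, and its $j$-marginal is at most $\vartheta^2I$. By Cauchy–Schwarz over a basis of that space, its $(i,j)$-marginal is at most $\vartheta I$. This marginal has trace at most one, so its Frobenius norm is at most $\sqrt\vartheta$. The decomposition in Eq. 13, applied to $L$, gives
$$\langle S'',L_{ji}S''\rangle\le r\vartheta^2+\sqrt{2r\vartheta}\le3r\sqrt\vartheta.$$
Since $0\preceq L\preceq I$, the triangle inequality for $\|L_{ji}^{1/2}\cdot\|$ now gives
$$\langle S^\circ,L_{ja_1}S^\circ\rangle\le\langle S^\circ,L_{ji}S^\circ\rangle+4r\vartheta^{1/4}.$$

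Apply Lemma 5 to the index $j$ and its $N+1$ partners $i,a_1,\dots,a_N$. It shows that the last term of Eq. 14 is at most $s/(N+1)+10r\vartheta^{1/6}$. Since $16r\vartheta^{1/6}=\eta$, rearranging Eq. 14 proves the lemma. □

*Proof of Theorem 3.* Normalize $\mathcal E=1$. Put $K=\lceil2/\varepsilon\rceil$ and $\eta=e^{-C'K}$, with $C'$ a large universal constant. Define
$$T_k=\frac{\mathbb E[f\,\mathrm{He}_k(W)]}{\sqrt{k!}},\qquad S_k=\sqrt k\,T_k=\frac{\mathbb E[G\otimes\mathrm{He}_{k-1}(W)]}{\sqrt{(k-1)!}}.$$
Then $\|T_k\|=\|f_k\|_2$ and $\|S_k\|\le1$.

For a single term $\ell(Wx)$, the tensor $T_k$ is the product of a symmetric tensor in the row indices with $x^{\otimes k}$. By linearity and $L^2$ continuity, $T_k$ is symmetric in its $k$ row indices and, separately, in its $k$ column indices. This is the only property of first-layer losses that we use.

Write $G=H+R$, where $H$ is the rank-$q$ truncation, and split $S_k=S_k^H+S_k^R$ accordingly. By Parseval's identity, $\sum_k\|S_k^R\|^2=\mathcal T_q$.

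*Four open indices.* Fix $2\le k\le K$. By Eq. 7, with $W=(Z_2+\dots+Z_k)/\sqrt{k-1}$,
$$S_k^H=\gamma_k\,\mathbb E[H\otimes Z_2\otimes\dots\otimes Z_k],\qquad0<\gamma_k\le e^{k/2}.$$
Let $\omega=(y_3z_3^\top,\dots,y_kz_k^\top)$, where $y_t\in\mathbb R^m$ and $z_t\in\mathbb R^d$ are independent standard Gaussian vectors. Each $y_tz_t^\top$ has identity covariance in $\mathcal H$. Linearizing a field in $Z_t$ and then substituting $y_tz_t^\top$ for $Z_t$ is therefore an $L^2$ contraction.

Perform this operation on $H$ for $t=k,\dots,3$. At each step, apply Lemma 4 with all other variables held fixed, and replace the linearization by $Y'$. This adds an error of at most $2\eta$, multiplies the rank bound by $4/\eta^4$, and keeps the $L^2$ norm at most one. Finally apply Lemma 4 to $Z_2$, without substitution. With $r_0=q(4/\eta^4)^K$, we obtain
$$\big(\mathbb E\,d_{r_0}(S_k(\cdot,\cdot,\omega))^2\big)^{1/2}\le\|S_k^R\|+2ke^{k/2}\eta. \tag{15}$$

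*Releasing the vectors.* The tensor in Eq. 15 has two row indices and two column indices. Apply Lemma 6 successively to $y_3,\dots,y_k$ and then to $z_3,\dots,z_k$, each time conditionally on the vectors not yet released. The separate symmetries of $S_k$ ensure that the lemma applies. Every partial contraction has expected squared norm $\|S_k\|^2\le1$.

On each side, $N$ runs from $2$ to $k-1$. Since $c_2=6$ and $c_N\le N/(N-2)$ for $N\ge3$, the product of the factors on one side is at most $3k^2$. Therefore
$$d_r(S_k)^2\le9k^4\big(2\|S_k^R\|^2+8k^2e^k\eta^2+2k\eta\big). \tag{16}$$
Here $r$ is obtained from $r_0$ by $2K$ applications of the map $r\mapsto(16r/\eta)^{12}$, so $Kr\le(2q)^{\exp(C/\varepsilon)}$.

Eq. 16 also holds for $k=1$. Indeed, $S_1^H=\mathbb EH$ has nuclear norm at most $\sqrt q$, so it lies within $\sqrt{q/r_0}\le\eta$ of a matrix of rank at most $r_0$.

*Assembling the subspaces.* For each $k\le K$, take projections attaining $d_r(S_k)$. Let $\mathsf P=PP^\top$ and $\mathsf Q=QQ^\top$ project onto the sums of their ranges. For $C'$ large,
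$$\sum_{k\le K}\|\mathsf P_i^\perp\mathsf Q_j^\perp S_k\|^2\le18K^4\mathcal T_q+\frac{\varepsilon}{2K}. \tag{17}$$
The left side of Eq. 6 is the same sum over all $k\ge1$. Its remaining terms total at most
$$\sum_{k>K}k\|f_k\|_2^2\le\frac1K\sum_kk(k-1)\|f_k\|_2^2=\frac1K\,\mathbb E\|\nabla^2f\|_F^2.$$
This proves Eq. 6.

For Eq. 5, decompose
$$T_k=\mathsf Q^{\otimes k}T_k+\mathsf P^{\otimes k}(I-\mathsf Q^{\otimes k})T_k+(I-\mathsf P^{\otimes k})(I-\mathsf Q^{\otimes k})T_k.$$
The first tensor defines a Hermite polynomial in $WQ$, and the second defines one in $P^\top W$. Summing over $k\le K$ and including $\mathbb Ef$ gives $g$ and $h$.

The projection in the third term is at most $\sum_{s,t=1}^k\mathsf P_s^\perp\mathsf Q_t^\perp$, where $s$ runs over the row indices and $t$ over the column indices. By the separate symmetries, the squared norm of the third term is at most
$$k^2\|\mathsf P_i^\perp\mathsf Q_j^\perp T_k\|^2=k\,\|\mathsf P_i^\perp\mathsf Q_j^\perp S_k\|^2.$$
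By Eq. 17, these terms sum to at most $18K^5\mathcal T_q+\varepsilon/2$. By Eq. 1, the degrees above $K$ contribute at most $\varepsilon/2$. Since $K\le3/\varepsilon$, this proves Eq. 5. □
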